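# Last-Iterate Convergence of Lagrangian Mirror Descent Ascent in Fisher Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

When the seller and the buyers in a Fisher market minimize their Lagrangian regrets by mirror descent, their average play converges to a competitive equilibrium. We ask whether the prices and allocations actually played converge as well, and find that the answer depends on the regularizer. With Euclidean updates on both sides, the iterates almost never converge in linear markets with at least twice as many goods as buyers. For almost every linear market, we identify the exact obstruction: some buyer is the sole buyer of two goods. In contrast, if *either* side uses entropic updates with small, vanishing learning rates, the last iterate converges in *every* smooth homothetic market, including every linear one. No optimism, strict concavity, or genericity is needed. The proof shows that Walras' law would force the oscillations of different goods to cancel, and that their poles in complex time make this impossible. With entropic updates, we also obtain a polynomial rate in every linear market and a geometric rate in almost every one.

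## 1 Introduction

Simultaneous no-regret learning in min-max games typically converges only on average. In bilinear games with an interior equilibrium, the iterates of mirror descent cycle or spiral outward [2, 16], while in strictly convex-concave games they converge [15]. In both cases, gradient descent and multiplicative weights behave alike.

Fisher markets lie between these two cases. They are **min-max Stackelberg games** [9], in which a seller's prices constrain the bundles that buyers can afford. Goktas, Zhao, and Greenwald [11] introduced **Lagrangian mirror descent ascent (LMDA)** for such games and bounded the saddle point residual of its average iterates. They interpret its Euclidean version as **myopic best-response dynamics** for boundedly rational traders, and they report experimental convergence even without strict concavity.

In this paper, we ask whether the iterates of LMDA themselves converge in a fixed market, and whether the regularizer matters. The difficulty comes from perfect substitutes. Suppose a buyer moves spending back and forth between two substitutes without changing their utility. The curvature of the objective does nothing to damp this motion. With Euclidean updates, the demands for the two goods follow sine waves, which can cancel exactly. With entropic updates, they follow Lotka–Volterra or Toda oscillations. We prove that no positive combination of these can cancel, whatever their number, amplitudes, and phases.

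Our results are as follows:

- If at least one player is entropic, the last iterate of LMDA converges to the set of competitive equilibria in every smooth homothetic Fisher market (Theorem 3.6).
- If both players are entropic, the rate is polynomial in every linear market. In almost every linear market, one entropic player and a small constant learning rate give a geometric rate (Theorems 4.1 and 4.4).
- If both players are Euclidean, convergence in a generic linear market is decided by whether some buyer is the sole buyer of two goods. With $n$ buyers and $m\ge 2n$ goods, convergence fails almost everywhere, and the threshold $2n$ is sharp (Theorem 4.5 and Corollary 4.6).

**Related Work.** The convergence guarantees for myopic best-response dynamics in [10, 11] concern averaged or randomly selected iterates. Last-iterate results in linear markets are known for other dynamics. Proportional response converges [5], but its prices clear the market in every round by construction. Tâtonnement, in which buyers best respond, reaches a neighborhood of the equilibrium prices under a constant learning rate, and can cycle there [17].

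The Euclidean dynamics go back to Arrow, Hurwicz, and Uzawa [1], and converge in continuous time under strict concavity [7]. Their oscillation without it is well known in multipath congestion control, where one remedy is to add proximal terms [13]. Holding and Lestas [12] show that their limiting trajectories solve a linear differential equation, and Chen et al. [6] exclude such trajectories in a networking model by an observability condition. Our undamped paths are the nonlinear counterpart of these trajectories.

For general regularizers, Mertikopoulos et al. [15] prove convergence under strict coherence, which Fisher markets do not satisfy. Wang and Chizat [19] show that partial curvature generically gives *local* convergence, and our Lemma 4.3 applies their eigenvector criterion to markets. Theorem 3.6 is global, and it also holds where that criterion fails. To our knowledge, neither this theorem nor the resulting separation between regularizers was previously known.

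## 2 Mathematical Preliminaries

**Notation.** We index buyers by $i\in[n]$, goods by $j\in[m]$, iterations by $t$, and continuous time by $\tau$. Distances are Euclidean, and "almost every" refers to Lebesgue measure. The letters $c,C$ denote positive constants that may change from line to line.

**Market Definitions.** A **Fisher market** specifies budgets $b_i>0$, supplies $s_j>0$, and utilities $u_i:\mathbb R^m_+\to\mathbb R_+$. A **state** $z=(x,p)$ consists of bundles $x_i\in\mathbb R^m_+$ and prices $p\in\mathbb R^m_+$. We write $y_j=\sum_i x_{ij}$ for the demand for good $j$. A state is a **competitive equilibrium (CE)** if each $x_i$ maximizes $u_i$ subject to $p\cdot x_i\le b_i$, and $y_j\le s_j$ with equality when $p_j>0$. A market is **linear** if $u_i(x_i)=v_i\cdot x_i$ for all $i$.

**Assumptions.** We assume the following throughout.

**Assumption 2.1 (smooth homothetic market).**

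1. Each $u_i$ is continuous, concave, homogeneous of degree one, and not identically zero.
2. On $U_i=\{x_i\in\mathbb R_+^m:u_i(x_i)>0\}$, it agrees with a $C^1$ function defined on an open set.
3. For each good $j$, some buyer $i$ has $\partial_ju_i>0$ on $U_i$.

Parts 1 and 2 cover linear, Cobb–Douglas, and complementary CES utilities, as well as weighted geometric means of linear utilities. They exclude Leontief utilities and CES utilities with exponent in $(0,1)$. Part 1 implies that $u_i$ is nondecreasing, and that membership in $U_i$ is preserved by enlarging the support of a bundle.

Let $f_i=b_i\log u_i$. Euler's identity gives $\nabla f_i(x_i)\cdot x_i=b_i$. The optimal multipliers of the budget constraints all equal one, so the Lagrangian of [11] is
$$\mathcal L(x,p)=s\cdot p+\sum_i\big(f_i(x_i)+b_i-p\cdot x_i\big).$$
By Eisenberg–Gale duality [8], the set $Z^*$ of CE is nonempty and compact, and it equals the set of saddle points of $\mathcal L$. It is described by
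$$y=s,\qquad \partial_jf_i(x_i)\le p_j\ \text{ with equality if }x_{ij}>0. \tag{1}$$
Saddle points form a product set, and (1) determines $p$ from $x$. Hence all CE share one price vector $p^*$, which is positive by Part 3.

**Learning Dynamics.** The payoff gradients of the buyers and the seller are
$$G_{ij}(z)=\partial_jf_i(x_i)-p_j,\qquad G_j(z)=y_j-s_j .$$
The buyers, who together form the inner player, use learning rate $\alpha\eta_t$. The seller uses $\beta\eta_t$. Here $\alpha,\beta>0$ are fixed. Let $\kappa_k=\alpha$ if $k$ is an allocation coordinate and $\kappa_k=\beta$ if it is a price coordinate. LMDA updates all coordinates simultaneously, each player using one of two rules:
$$z_k^{(t+1)}=\begin{cases}\max\{0,\ z_k^{(t)}+\eta_t\kappa_kG_k(z^{(t)})\}&\textbf{(Euclidean)},\\[2pt] z_k^{(t)}\exp\big(\eta_t\kappa_kG_k(z^{(t)})\big)&\textbf{(entropic)}.\end{cases}$$
Two Euclidean players give the myopic best-response dynamics in the pseudo-code of [11]. We set $\mu_k(z)=\kappa_k$ for a Euclidean coordinate and $\mu_k(z)=\kappa_kz_k$ for an entropic one. Away from the boundary, the continuous-time limit is then $\dot z_k=\mu_k(z)G_k(z)$. The initial state $z^{(0)}$ is always strictly positive.

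## 3 Entropic Dynamics

We begin with an example showing that linearization cannot distinguish the regularizers. The proofs of all numbered results are in Appendix A.

**Example 3.1.** Take one buyer with $u(x)=x_1+x_2$ and budget $2$, unit supplies, and $\alpha=\beta=1$. The CE is $x=p=(1,1)$. For $0<a<1$, the continuous-time Euclidean dynamics have the periodic solution
$$x=(1+a\cos\tau,\ 1-a\cos\tau),\qquad p=(1+a\sin\tau,\ 1-a\sin\tau).$$
Every $\mu_k$ equals one at the CE. Thus all four choices of regularizers have the same Jacobian there, with a pair of purely imaginary eigenvalues. We will see that the other three choices nevertheless converge.

### 3.1 Undamped Paths

Let $\varphi_i(x_i)=f_i(x_i)-p^*\cdot x_i$. By (1), every equilibrium bundle of buyer $i$ maximizes $\varphi_i$. Define the **buyers' gap**
$$\Gamma(z)=\sum_i\big(\max\varphi_i-\varphi_i(x_i)\big)\ge0 .$$
Call a pair $(i,j)$ **tight** if $\partial_jf_i(x_i^*)=p_j^*$ at a CE. Let $d_j\ge1$ be the number of tight pairs containing good $j$.

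**Lemma 3.2.** *Tightness does not depend on the choice of CE. Moreover, for every state $z$ with positive utilities:*

1. *$\langle G(z),z^*-z\rangle\ge\Gamma(z)$ for all $z^*\in Z^*$.*
2. *If $\Gamma(z)=0$, then $p^*\cdot x_i=b_i$ for all $i$, $x_{ij}=0$ for non-tight pairs, and $G_{ij}(z)=p_j^*-p_j$ for tight pairs.*

Let $D_k(a,a')=\frac12(a-a')^2$ for a Euclidean coordinate. For an entropic coordinate, let $D_k(a,a')=a\log(a/a')-a+a'$, with $D_k(0,a')=a'$ and $D_k(a,0)=\infty$ for $a>0$. Set
$$D(z^*,z)=\sum_k\kappa_k^{-1}D_k(z_k^*,z_k),\qquad W(z)=\min_{z^*\in Z^*}D(z^*,z).$$

**Lemma 3.3.** *The function $W$ is continuous with values in $[0,\infty]$, has compact sublevel sets, and vanishes exactly on $Z^*$. Let $R=W(z^{(0)})+1$. There are constants $C$ and $\eta'\in(0,1]$, and a compact set $K\subseteq\{W\le R\}$ that contains $z^{(0)}$ and on which utilities are positive, with the following property. If a step with rate $\eta\le\eta'$ takes $z\in K$ to $z^+$, then*
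$$D(z^*,z^+)\le D(z^*,z)-\eta\Gamma(z)+C\eta^2\quad\text{for all }z^*\in Z^*, \tag{2}$$
*and $z^+\in K$ whenever $W(z^+)\le R$. If the buyers are entropic, then $K=\{W\le R\}$.*

Minimizing over $z^*$ shows that (2) also holds for $W$. Progress can therefore stall only where $\Gamma$ vanishes.

An **undamped path** is a $C^1$ map from $[0,\infty)$ to a sublevel set of $W$ along which $\Gamma\equiv0$, and $\dot z_k=\mu_k(z)G_k(z)$ for all prices and all tight pairs. By Lemma 3.2, each good evolves independently along such a path:
$$\dot y_j=\begin{cases}\alpha d_j(p_j^*-p_j)&\text{Euclidean buyers}\\ \alpha y_j(p_j^*-p_j)&\text{entropic buyers}\end{cases}\qquad \dot p_j=\begin{cases}\beta(y_j-s_j)&\text{Euclidean seller}\\ \beta p_j(y_j-s_j)&\text{entropic seller.}\end{cases} \tag{3}$$
At the same time, Walras' law holds at the equilibrium prices:
$$\sum_jp_j^*\,y_j(\tau)=\sum_ib_i=\sum_jp_j^*s_j. \tag{4}$$

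The next lemma is the key to showing that (3) and (4) are incompatible with oscillation. Its idea, in the spirit of Kovalevskaya–Painlevé singularity analysis, is that solutions of $\dot r=r^2+\cdots$ blow up in complex time with residue $-1$. Positive weights cannot cancel such poles.

**Lemma 3.4 (no cancellation).** *Let $r,q:[0,\infty)\to\mathbb R^m$ solve*
$$\dot r_j=r_j^2+A_j(q)\,r_j+B_j(q),\qquad \dot q_j=E_j(r,q),$$
*where $A_j,B_j,E_j$ are affine. Suppose $\sum_jw_jr_j$ is constant for some weights $w_j>0$. Then $r$ and $q$ extend to entire functions bounded by $C\exp(C|\tau|)$.*

**Proposition 3.5.** *If at least one player is entropic, then every undamped path lies in $Z^*$.*

### 3.2 Convergence Analysis

We now state our main theorem. It covers learning rates proportional to $1/\sqrt t$, the form used in the experiments of [11].

**Theorem 3.6.** *Suppose at least one player is entropic, and fix $z^{(0)}$. There exist $\bar\eta>0$ and, for each $\varepsilon>0$, a number $\eta(\varepsilon)>0$ such that the following holds. For all rates $\eta_t\in(0,\bar\eta]$ with $\sum_t\eta_t=\infty$, the iterates of LMDA are well defined, and:*

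1. *If $\eta_t\le\eta(\varepsilon)$ for all large $t$, then $\limsup_t\operatorname{dist}(z^{(t)},Z^*)\le\varepsilon$.*
2. *If $\eta_t\to0$, then $\operatorname{dist}(z^{(t)},Z^*)\to0$. In particular, $p^{(t)}\to p^*$.*
3. *If $\sum_t\eta_t^2<\infty$, then $z^{(t)}$ converges to a single CE.*

## 4 Linear Fisher Markets

### 4.1 Convergence Rates

In linear markets the entropic dynamics are analytic, which lets us make Proposition 3.5 quantitative.

**Theorem 4.1.** *Consider any linear market with both players entropic, and let $\eta_t=\eta_0/\sqrt{t+1}$ with $0<\eta_0\le\bar\eta$. Then $\operatorname{dist}(z^{(t)},Z^*)=O(t^{-\gamma})$ for some $\gamma>0$.*

The exponent depends on the instance, and our proof does not make it explicit. Generic markets admit a stronger guarantee.

The **tight graph** is the bipartite graph of tight pairs. We call a linear market **regular** if its valuations are positive, its tight graph is a forest, and some CE allocation is positive on every tight pair. The next fact is standard (cf. [18]).

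**Lemma 4.2.** *Almost every linear market $(v,b,s)$ is regular. A regular market has a unique CE $z^*$.*

In a regular market, write $\mu_k^*=\mu_k(z^*)$. Let $\xi_{ij}$ (for tight pairs) and $\pi_j$ denote the deviations of allocations and prices from $z^*$. With non-tight allocations held at zero, the linearized dynamics are
$$\dot\xi_{ij}=-\mu_{ij}^*\Big(\frac{p_j^*\,(p^*\cdot\xi_i)}{b_i}+\pi_j\Big),\qquad\dot\pi_j=\mu_j^*\sum_i\xi_{ij}. \tag{5}$$
Define the **frequency** $\omega_j>0$ of good $j$ by $\omega_j^2=\mu_j^*\sum_{i:(i,j)\text{ tight}}\mu_{ij}^*$. The value of $\omega_j^2/(\alpha\beta)$ is:

| | Euclidean seller | Entropic seller |
|---|---|---|
| **Euclidean buyers** | $d_j$ | $d_jp_j^*$ |
| **Entropic buyers** | $s_j$ | $s_jp_j^*$ |

A nonempty set $J$ of goods is **resonant** if its goods have equal frequencies, and every buyer adjacent to $J$ in the tight graph has at least two neighbors in $J$.

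**Lemma 4.3.** *If a regular market has no resonant set, then every eigenvalue of (5) has negative real part.*

**Theorem 4.4.** *Suppose at least one player is entropic. In almost every linear market there is $c>0$ such that, for each $z^{(0)}$ and each sufficiently small constant rate $\eta$,*
$$\|z^{(t)}-z^*\|=O\big((1-c\eta)^t\big).$$

The words "almost every" cannot be removed. In Example 3.1 with two entropic players, each step multiplies the vector $(\log\frac{x_1}{x_2},\log\frac{p_1}{p_2})$ by $\left(\begin{smallmatrix}1&-\eta P\\ \eta X&1\end{smallmatrix}\right)$. Here $X$ and $P$ are the logarithmic means of the two allocations and of the two prices. This matrix is always invertible, and near the CE it expands every vector. So with a constant rate, no asymmetric initial state converges to the CE.

### 4.2 Euclidean Dynamics

With two Euclidean players, frequencies depend only on degrees in the tight graph, so resonance can survive perturbation of the market. In a regular market, two goods form an **exclusive pair** if the same buyer is the sole buyer of both at the CE.

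Suppose buyer $i$ has the exclusive pair $j,k$, and define
$$\Xi=v_{ik}(x_{ij}-s_j)-v_{ij}(x_{ik}-s_k),\qquad \Pi=v_{ik}p_j-v_{ij}p_k .$$
Both quantities vanish at the CE. Consider a step in which no other buyer holds these goods, and no projection acts on these four coordinates. The utility gradients cancel, leaving
$$\Xi^+=\Xi-\eta\alpha\Pi,\qquad\Pi^+=\Pi+\eta\beta\Xi. \tag{6}$$
This is exactly gradient descent ascent on a bilinear game, and it multiplies $\beta\Xi^2+\alpha\Pi^2$ by $1+\alpha\beta\eta^2$. Projections could in principle rescue convergence by sending $(\Xi,\Pi)$ exactly to zero. We show that this almost never happens.

**Theorem 4.5.** *Suppose both players are Euclidean.*

1. *In every regular market without an exclusive pair, the conclusions of Theorems 3.6 and 4.4 hold.*
2. *Fix any $z^{(0)}$ and any rates $\eta_t>0$ with $\sum_t\eta_t=\infty$. For almost every $(v,b,s,\alpha,\beta)$ for which the market has an exclusive pair, the iterates do not converge to the CE.*

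In Part 2, a run that reaches zero utility, and so becomes undefined, counts as not converging.

**Corollary 4.6.** *If $m\ge2n$, every regular market has an exclusive pair, so the failure in Theorem 4.5 occurs for almost every $(v,b,s,\alpha,\beta)$. If $m<2n$, a nonempty open set of regular markets has no exclusive pair.*

These results are consistent with the average-iterate bound of [11]. They also do not contradict its experiments, in which the market is redrawn in every round.

## 5 Conclusion

We asked whether the prices and allocations generated by Lagrangian regret minimization converge without averaging. Additive adjustment on both sides fails in almost all linear markets with many goods, while multiplicative adjustment on either side succeeds in all smooth homothetic markets. For generic linear markets, the local explanation is that entropy separates the frequencies of the goods. Global convergence in all markets rests on the fact that entropic oscillations cannot cancel even when their frequencies agree.

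We leave open nondifferentiable utilities, buyers with different learning rates, and explicit bounds on the exponent in Theorem 4.1.

## A Omitted Proofs

### Proof of Lemma 3.2

We first show that $\nabla\varphi_i$ is constant on the set of maximizers of $\varphi_i$ (cf. [14]). Let $a,a'$ be maximizers. Then $\varphi_i$ is constant on the segment between them, so $\nabla\varphi_i(a)\cdot(a'-a)=0$. By concavity,
$$\varphi_i(w)\le\varphi_i(a')+\nabla\varphi_i(a)\cdot(w-a')\quad\text{for all }w\in U_i.$$
Take $w=a'+h\mathbf e_j$ and let $h\downarrow0$. This gives $\partial_j\varphi_i(a')\le\partial_j\varphi_i(a)$, and symmetry gives equality. So tightness is well defined.

At a maximizer, $\nabla f_i\le p^*$ with equality on the support. Together with Euler's identity, this proves Part 2.

For Part 1, use $\sum_ix_i^*=s$ and then concavity:
$$\langle G(z),z^*-z\rangle=\sum_i(\nabla f_i(x_i)-p)\cdot(x_i^*-x_i)+(y-s)\cdot(p^*-p)=\sum_i\nabla\varphi_i(x_i)\cdot(x_i^*-x_i)\ge\Gamma(z).\qquad\square$$

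### Proof of Lemma 3.3

The function $D$ is jointly lower semicontinuous and $Z^*$ is compact, so the minimum is attained and $W$ is lower semicontinuous. Each $D(z^*,\cdot)$ is continuous into $[0,\infty]$, so $W$ is also upper semicontinuous. Clearly $W\to\infty$ at infinity, and $W=0$ exactly on $Z^*$.

We take $K=\{z:W(z)\le R,\ u_i(x_i)\ge\nu\ \text{for all } i\}$, for a small positive $\nu\le\min_iu_i(x_i^{(0)})$.

*Entropic buyers.* If $W(z)<\infty$, the support of $x$ contains that of some CE allocation, so all utilities are positive. By compactness, $K=\{W\le R\}$ for small $\nu$.

*Euclidean buyers.* Let $P\ge1$ bound $\|p\|$ and $\|\mathbf 1-x_i\|$ on $\{W\le R\}$. Concavity gives $f_i(\mathbf 1)\le f_i(x_i)+P\|\nabla f_i(x_i)\|$. So we can choose $\nu$ such that, on this set, $0<u_i(x_i)\le2\nu$ implies $\|\nabla f_i(x_i)\|\ge P+1$.

A step from $K$ has length $O(\eta)$. If $u_i(x_i)>2\nu$, then $u_i(x_i^+)\ge\nu$ for small $\eta$. Otherwise, since $\nabla f_i\ge0$ and projection only increases coordinates,
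$$\nabla f_i(x_i)\cdot(x_i^+-x_i)\ge\eta\alpha\,\nabla f_i(x_i)\cdot(\nabla f_i(x_i)-p)\ge\eta\alpha .$$
The gradient is uniformly continuous on bounded subsets of $\{u_i\ge\nu/2\}$. Hence $f_i(x_i^+)\ge f_i(x_i)$ for small $\eta$, uniformly on $K$. In both cases $u_i(x_i^+)\ge\nu$.

*Inequality (2).* Put $h=\eta\kappa_kG_k(z)$, and take $\eta'$ small enough that $|h|\le1$ on $K$. Then
$$D_k(z_k^*,z_k^+)\le D_k(z_k^*,z_k)-h(z_k^*-z_k)+\rho_k .$$
Here $\rho_k=h^2/2$ for a Euclidean coordinate, and $\rho_k=z_k(\exp(h)-1-h)\le z_kh^2$ for an entropic one. Divide by $\kappa_k$, sum over $k$, and apply Lemma 3.2. $\square$

### Proof of Lemma 3.4

Let $\mathcal D$ denote differentiation of polynomials in $(r,q)$ along the vector field. It raises the total degree by at most one, and it raises the degree in $r$ by at most one. Let $P_0=\sum_jw_j(r_j-r_j(0))$ and $P_k=\mathcal D^kP_0$. By induction,
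$$P_k=k!\sum_jw_jr_j^{k+1}+Q_k(r,q),$$
where $Q_k$ has total degree at most $k+1$ and degree at most $k$ in $r$. Our solution lies in the set
$$\mathcal V=\{(r,q)\in\mathbb C^{2m}:P_0=\dots=P_{m-1}=0\}.$$

Write $M=\max_j|r_j|$ and $N=1+\max_j|q_j|$. We claim that
$$M\le CN\quad\text{on }\mathcal V. \tag{7}$$
We may assume $M\ge N$. Then $|Q_k|\le CM^kN$, and so
$$\Big|\sum_jw_j(r_j/M)^k\Big|\le CN/M\qquad(k=1,\dots,m).$$
For a nonzero $\zeta\in\mathbb C^m$, the sums $\sum_jw_j\zeta_j^k$, $k=1,\dots,m$, cannot all vanish. Indeed, if we group equal nonzero coordinates, each group has positive total weight, and the resulting Vandermonde matrix is invertible. By compactness, the largest modulus of these sums is at least some $c>0$ whenever $\max_j|\zeta_j|=1$. Thus $c\le CN/M$, which is (7).

The solution is holomorphic near $\tau=0$. Let $\rho$ be the radius of convergence of its Taylor series. By the identity theorem, it satisfies the differential equation and lies in $\mathcal V$ throughout $|\tau|<\rho$. There, (7) gives $|\dot q_j|\le CN$. Grönwall's inequality along rays, together with (7), yields
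$$M+N\le C\exp(C|\tau|).$$
If $\rho$ were finite, the solution would be bounded on the disc. Cauchy's existence theorem would then continue it by a fixed radius around every point of the disc, contradicting the definition of $\rho$. $\square$

### Proof of Proposition 3.5

For each good $j$, change variables in (3) as follows. We omit the index $j$.

| Buyers | Seller | $r$ | $q$ | $\dot r$ | $\dot q$ |
|---|---|---|---|---|---|
| entropic | entropic | $\beta y$ | $\beta y+\alpha p$ | $r^2+(\alpha p^*-q)r$ | $(\alpha p^*+\beta s)r-\beta sq$ |
| entropic | Euclidean | $\frac\alpha2(p^*-p)$ | $\alpha\beta y+2r^2$ | $r^2+\frac12(\alpha\beta s-q)$ | $2\alpha\beta s\,r$ |
| Euclidean | entropic | $\frac\beta2(y-s)$ | $\alpha\beta d\,p+2r^2$ | $r^2+\frac12(\alpha\beta d\,p^*-q)$ | $2\alpha\beta d\,p^*r$ |

In each row, $\sum_jp_j^*r_j$ is constant. In the first and third rows, this is (4). In the second, its derivative is $-\frac{\alpha\beta}2\sum_jp_j^*(y_j-s_j)=0$. So Lemma 3.4 applies. Since $y_j$ and $p_j$ are polynomials in $(r_j,q_j)$, they are entire functions of exponential type, and they satisfy (3) on $\mathbb C$.

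Let $g=y_j$ if the buyers are entropic, and $g=p_j$ otherwise. This quantity is positive wherever $W<\infty$. By compactness, it is bounded away from $0$ and $\infty$ on $[0,\infty)$.

By (3), $\dot g$ is $g$ times an entire function, so $g$ has no complex zeros. By Hadamard's factorization theorem, a zero-free entire function of exponential type has the form $\exp(a\tau+a')$. As $g$ is positive on $[0,\infty)$, $a$ is real, and the two bounds force $a=0$.

Thus $g$ is constant. The two equations in (3) then give $y_j\equiv s_j$ and $p_j\equiv p_j^*$. Since $\Gamma\equiv0$, conditions (1) hold along the path. $\square$

### Proof of Theorem 3.6

We combine LaSalle's invariance argument with the ODE method (see [3]). The hypothesis on the regularizers enters only through the following consequence of Proposition 3.5:
$$\inf_\tau W(z(\tau))=0\quad\text{along every undamped path}. \tag{8}$$
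Take $K,C,\eta'$ from Lemma 3.3. For $\varepsilon>0$, let $K_\varepsilon=K\cap\{W\ge\varepsilon\}$, a compact set.

**Claim.** *There are $T\ge1$ and $\delta,\eta''>0$ such that any consecutive iterates in $K_\varepsilon$, whose rates are at most $\eta''$ and sum to at least $T$, satisfy $\sum_t\eta_t\Gamma(z^{(t)})\ge\delta$.*

*Step 1: a limit path.* Suppose the claim fails. Then for every large integer $N$ there is a run in $K_\varepsilon$ with rates at most $1/N$, summing to at least $N$, and with $\sum_t\eta_t\Gamma(z^{(t)})<1/N$. Interpolate each run linearly, giving step $t$ duration $\eta_t$.

These paths are uniformly Lipschitz. By Arzelà–Ascoli, a subsequence converges locally uniformly to a Lipschitz path $z:[0,\infty)\to K_\varepsilon$. Since $G$ and $\Gamma$ are continuous on $K$, their Riemann sums converge. Hence $\Gamma\equiv0$ along the path, and entropic coordinates satisfy $\dot z_k=\kappa_kz_kG_k$. Euclidean coordinates satisfy
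$$z_k(\tau)=z_k(0)+\kappa_k\int_0^\tau G_k(z(\sigma))\,d\sigma+\ell_k(\tau),$$
where $\ell_k$ is the limit of the accumulated projection corrections. It is Lipschitz and nondecreasing, and it is locally constant wherever $z_k>0$.

*Step 2: removing the projections.* Choose $z^*\in Z^*$ with $D(z^*,z(0))<\infty$. For almost every $\tau$,
$$\frac{d}{d\tau}D(z^*,z)=-\langle G(z),z^*-z\rangle-\sum_{k\text{ Euclidean}}\frac{z_k^*\,\dot\ell_k}{\kappa_k}.$$
By Lemma 3.2 and $D\ge0$, the function $\ell_k$ is bounded whenever $z_k^*>0$. This covers all Euclidean price coordinates.

Suppose the buyers are Euclidean and $(i,j)$ is tight. Choose $i'$ with $x_{i'j}^*>0$. Along the path $G_{ij}=G_{i'j}$, so $\ell_{ij}-\ell_{i'j}$ differs from $x_{ij}-x_{i'j}$ by a constant. Hence $\ell_{ij}$ is bounded too.

Now take a locally uniform subsequential limit of the translates $z(\cdot+N)$. The increments of the bounded monotone functions $\ell_k$ vanish in this limit. We obtain an undamped path in $K_\varepsilon$, contradicting (8). This proves the claim.

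*Step 3: descent.* Choose $\hat\eta(\varepsilon)\le\min\{\eta',\eta''\}$ with
$$C(T+1)\hat\eta(\varepsilon)\le\min\{\delta/2,\varepsilon\},$$
and suppose $\eta_t\le\hat\eta(\varepsilon)$ for $t\ge t_0$. Cut any run in $K_\varepsilon$ into blocks whose rates sum to a number in $[T,T+1]$, followed by a remainder whose rates sum to less than $T$. By (2) and the claim:

- each full block lowers $W$ by at least $\delta/2$;
- the remainder raises $W$ by at most $\varepsilon$;
- a step from a state in $K$ with $W<\varepsilon$ ends with $W\le2\varepsilon$.

Therefore, if $z^{(t_0)},\dots,z^{(t-1)}\in K$, then
$$W(z^{(t)})\le\max\{W(z^{(t_0)}),2\varepsilon\}+\varepsilon. \tag{9}$$

Set $\bar\eta=\hat\eta(1/3)$. With $t_0=0$ and $\varepsilon=1/3$, the right side of (9) is at most $R$. By Lemma 3.3 and induction, all iterates lie in $K$.

Now let $\varepsilon$ be arbitrary, and suppose $\eta_t\le\hat\eta(\varepsilon)$ from some time on. Since $\sum_t\eta_t=\infty$ and $W\ge0$, the iterates must leave $K_\varepsilon$ at some later time. From then on, (9) gives $W\le3\varepsilon$. The sets $\{W\le3\varepsilon\}$ are compact and decrease to $Z^*$ as $\varepsilon\downarrow0$. This proves Part 1, and Part 2 follows.

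For Part 3, let $z^*$ be a limit point of the iterates. It lies in $Z^*$ by Part 2, and $D(z^*,z^{(t)})\to0$ along a subsequence. By (2), the total increase of $D(z^*,\cdot)$ after time $t$ is at most $C\sum_{t'\ge t}\eta_{t'}^2$, which tends to zero. Hence $z^{(t)}\to z^*$. $\square$

### Proof of Theorem 4.1

We use the Łojasiewicz inequality [4, Theorem 6.4]: if $g,h$ are continuous subanalytic functions on a compact subanalytic set and $h^{-1}(0)\subseteq g^{-1}(0)$, then $|h|\ge c|g|^L$ for some $c,L>0$.

*Step 1: the gap controls the distance.* The vector field $F_k=\kappa_kz_kG_k$ is real analytic wherever all $v_i\cdot x_i>0$. Let $\Phi_\tau$ be its flow. The set $\mathcal O=\{W<\infty\}$ is relatively open in the nonnegative orthant. By Lemma 3.2, $W$ is nonincreasing along the flow on $\mathcal O$, so the flow exists there for all $\tau\ge0$. Hence
$$H(z)=\int_0^1\Gamma(\Phi_\tau(z))\,d\tau$$
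is analytic on a neighborhood of $\mathcal O$.

Suppose $z\in\mathcal O$ and $H(z)=0$. By analyticity, $\Gamma(\Phi_\tau(z))=0$ for all $\tau\ge0$. The trajectory is then undamped, so $z\in Z^*$ by Proposition 3.5.

The set $Z^*$ is a polytope. It consists of the states with $p=p^*$, $y=s$, $p^*\cdot x_i=b_i$, and $x$ supported on tight pairs. Cover $K$ by finitely many closed balls whose intersections with the orthant lie in $\mathcal O$. Applying the Łojasiewicz inequality on the union of these intersections gives $H\ge c\operatorname{dist}(\cdot,Z^*)^L$ on $K$.

*Step 2: the distance controls $W$.* Let $z\in K$ and $\Delta=\operatorname{dist}(z,Z^*)$. We show $W(z)\le C\sqrt\Delta$. Since $W\le R$ on $K$, it suffices to treat small $\Delta>0$.

Let $S=\{k:z_k\le\sqrt\Delta\}$. Write the CE nearest to $z$ as a convex combination of the vertices of $Z^*$. Its coordinates in $S$ are at most $2\sqrt\Delta$, so the vertices that do not vanish on $S$ have total weight $O(\sqrt\Delta)$. Dropping them and renormalizing gives a CE $z^*$ that vanishes on $S$ and satisfies $\|z^*-z\|=O(\sqrt\Delta)$.

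For $k\in S$, we have $D_k(z_k^*,z_k)=z_k\le\sqrt\Delta$. For $k\notin S$, we have $D_k(z_k^*,z_k)\le(z_k^*-z_k)^2/z_k=O(\sqrt\Delta)$. This proves the bound. After increasing $L$, we conclude that $H\ge cW^L$ on $K$, with $L\ge2$.

*Step 3: a recursion.* Let $t_l$ be the first $t$ with $\sum_{t'<t}\eta_{t'}\ge2l$. Then $t_l=\Theta(l^2)$. The rates between $t_l$ and $t_{l+1}$ are $O(1/l)$, and they sum to a number in $[1,3]$.

Each step has the form $z+\eta F(z)+O(\eta^2)$, and $F$ and $\Gamma$ are Lipschitz on $K$. By the usual error bound for Euler's method, these iterates stay within $O(1/l)$ of the flow started at $z^{(t_l)}$. Writing $W_l=W(z^{(t_l)})$ and summing (2),
$$W_{l+1}\le W_l-H(z^{(t_l)})+C/l\le W_l-cW_l^L+C/l .$$
Choose $A\ge\max\{R,5C\}$ with $c(A/2)^L\ge A+C$. We show $W_l\le Al^{-1/L}$ by induction on $l\ge1$.

- If $W_l\ge\frac A2l^{-1/L}$, then $W_{l+1}\le Al^{-1/L}-A/l\le A(l+1)^{-1/L}$.
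- Otherwise, $W_{l+1}\le(\frac A2+C)l^{-1/L}\le0.7Al^{-1/L}\le A(l+1)^{-1/L}$.

Between $t_l$ and $t_{l+1}$, $W$ rises by at most $O(1/l)$. So $W(z^{(t)})=O(t^{-1/(2L)})$. Entropy is strongly convex on bounded sets, so $\operatorname{dist}(\cdot,Z^*)^2\le CW$ on $K$. We may take $\gamma=1/(4L)$. $\square$

### Proof of Lemma 4.2

If $(i,j)$ and $(i,k)$ are tight, then
$$p_j^*/p_k^*=v_{ij}/v_{ik}. \tag{10}$$
A cycle in the tight graph therefore forces a nontrivial product of valuation ratios to equal one. This happens only on a null set.

Suppose the tight graph is a forest. We record a **leaf argument**: if $\xi$ is supported on tight pairs, with $\sum_i\xi_{ij}=0$ for all $j$ and $p^*\cdot\xi_i=0$ for all $i$, then $\xi=0$. Otherwise the support of $\xi$ would have a leaf, at which one of these equations would fail. In particular, the CE is unique.

Finally, suppose $(i,j)$ is tight and $x_{ij}^*=0$. Deleting this edge splits its tree in two. Let $(I,J)$ be the buyers and goods of the part containing $j$, and $(I',J')$ those of the part containing $i$. By (10), $p_k^*=\theta_k(v)p_j^*$ on $J\cup J'$, where the positive functions $\theta_k$ are determined by the tree. Budgets equal revenues in each part, so
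$$\Big(\sum_{i'\in I'}b_{i'}\Big)\sum_{k\in J}\theta_k(v)s_k=\Big(\sum_{i'\in I}b_{i'}\Big)\sum_{k\in J'}\theta_k(v)s_k .$$
This equation is linear in $b_i$ with a positive coefficient, so it defines a null set. There are only finitely many forests and edges. $\square$

### Proof of Lemma 4.3

Let $(\xi,\pi)$ be a complex eigenvector of (5) with eigenvalue $\lambda$. Multiply the equations by $\bar\xi_{ij}/\mu_{ij}^*$ and $\bar\pi_j/\mu_j^*$, sum, and take real parts:
$$\operatorname{Re}\lambda\,\Big(\sum_{i,j}\frac{|\xi_{ij}|^2}{\mu_{ij}^*}+\sum_j\frac{|\pi_j|^2}{\mu_j^*}\Big)=-\sum_i\frac{|p^*\cdot\xi_i|^2}{b_i}.$$
So $\operatorname{Re}\lambda\le0$. If $\operatorname{Re}\lambda=0$, then $p^*\cdot\xi_i=0$ for all $i$, and
$$\lambda\xi_{ij}=-\mu_{ij}^*\pi_j,\qquad\lambda\pi_j=\mu_j^*\sum_i\xi_{ij}.$$

If $\lambda=0$, then $\pi=0$, and the leaf argument gives $\xi=0$, a contradiction.

If $\lambda\ne0$, then $J=\{j:\pi_j\ne0\}$ is nonempty, and $\omega_j^2=-\lambda^2$ for every $j\in J$. For a tight pair, $\xi_{ij}\neq0$ exactly when $j\in J$. Since $p^*\cdot\xi_i=0$, no buyer has exactly one neighbor in $J$. Thus $J$ is resonant, again a contradiction. $\square$

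### Proof of Theorem 4.4

Almost every market is regular and, for all $i$ and $j\ne k$, satisfies
$$s_j\ne s_k,\qquad v_{ij}s_j\ne v_{ik}s_k,\qquad v_{ij}/v_{ik}\notin\mathbb Q.$$
By (10) and the frequency table, two goods adjacent to the same buyer then have different frequencies. So there is no resonant set, and Lemma 4.3 applies.

By Theorem 3.6(1), the iterates eventually stay in any prescribed neighborhood of $z^*$, provided $\eta$ is small. In a small neighborhood, $G_{ij}\le-c<0$ for non-tight pairs, and no projection acts on prices or tight pairs.

If the buyers are Euclidean, non-tight allocations reach zero in finitely many steps and stay there, so we discard them. If the buyers are entropic, these coordinates extend the Jacobian (5) in block triangular form, adding the negative eigenvalues $\alpha G_{ij}(z^*)$. In either case, the deviation $w=z-z^*$ satisfies
$$w^+=w+\eta Aw+O\big(\eta\|w\|^2+\eta^2\|w\|\big),$$
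where every eigenvalue of $A$ has negative real part.

Choose an inner product in which $\langle Aw,w\rangle\le-2c\|w\|^2$. In the corresponding norm, $\|w^+\|\le(1-c\eta)\|w\|$ for all small $\eta$, on a neighborhood that does not depend on $\eta$. $\square$

### Proof of Theorem 4.5

*Part 1.* The goods in a resonant set $J$ have a common degree $d$. If $d\ge2$, the subgraph on $J$ and its neighbors has minimum degree at least two, which is impossible in a forest. If $d=1$, then $J$ contains an exclusive pair. So there is no resonant set, and Lemma 4.3 applies.

Along an undamped path we have $p^*\cdot\xi_i=0$, so the deviation from $z^*$ solves (5) exactly. It therefore tends to zero, which is (8). The proofs of Theorems 3.6 and 4.4 now apply.

*Part 2.* Fix $v>0$, a buyer $i$, goods $j\ne k$, and a time $t$. We first show that the parameters $(b,s,\alpha,\beta)$ for which the run is well defined and $\Xi^{(t)}=0$ form a null set.

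Record which coordinates are zero at times $1,\dots,t$. There are finitely many such patterns, and in a well-defined run each buyer has a nonzero coordinate at each time. Fix a pattern with this property, and replace $b_i$ by the parameter $B_i=\alpha b_i$. A run with this pattern is computed by setting the recorded coordinates to zero and updating the others simultaneously by
$$x_{i'j'}\leftarrow x_{i'j'}+\eta\Big(\frac{B_{i'}v_{i'j'}}{v_{i'}\cdot x_{i'}}-\alpha p_{j'}\Big),\qquad p_{j'}\leftarrow p_{j'}+\eta\beta(y_{j'}-s_{j'}),$$
where $\eta$ is the current rate.

Evaluate this recursion formally at $\alpha=\beta=0$ with $B>0$. By induction, every allocation not set to zero is positive and independent of $s$. In particular, no denominator vanishes. So the recursion defines $\Xi^{(t)}$ as a rational function of $(B,s,\alpha,\beta)$. At these points it equals $v_{ij}s_k-v_{ik}s_j$ plus a term independent of $s$, so it is not identically zero. Its zero set is therefore null.

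The change of parameters is a diffeomorphism for $\alpha>0$, and the exceptional set is semialgebraic jointly in all parameters. By Fubini's theorem and a countable union, almost every $(v,b,s,\alpha,\beta)$ has the following property: if the run is well defined, then $\Xi^{(t)}\ne0$ for all $t$, $i$, and $j\ne k$.

Take such parameters, with a regular market in which buyer $i$ has the exclusive pair $j,k$. Suppose $z^{(t)}\to z^*$. Eventually $G\le-c<0$ on all non-tight pairs. Since $\sum_t\eta_t=\infty$, those allocations reach zero and stay there. All other coordinates have positive limits, so eventually no projection acts on them.

From then on, (6) holds at every step. Hence $\beta\Xi^2+\alpha\Pi^2$ is positive and increasing. But it vanishes at $z^*$, a contradiction. $\square$

### Proof of Corollary 4.6

Let $m_1$ be the number of goods of degree one. A forest on $n+m$ vertices has at most $n+m-1$ edges, so
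$$m_1+2(m-m_1)\le n+m-1.$$
If $m\ge2n$, then $m_1\ge m-n+1>n$. Two goods of degree one therefore have the same buyer.

If $m\le n$, join each buyer to a single good, covering all goods. If $n<m<2n$, join buyer $i$ to good $i$, and join good $n+k$ to buyers $k$ and $k+1$ for $1\le k\le m-n$. Either graph is a forest with no isolated vertex and no exclusive pair.

Set $v_{ij}=1$ on edges and $v_{ij}=1/2$ elsewhere, and let budgets and supplies equal the vertex degrees. Unit prices, with one unit allocated on each edge, satisfy (1). So this market is regular, and the forest is its tight graph.

On this fixed forest, (10) and the budget and supply equations determine prices and allocations continuously in $(v,b,s)$. Positivity on the edges and strict inequality in (1) off the edges persist under small perturbations. Hence all nearby markets are regular with the same tight graph. $\square$
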